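\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{thm}{Theorem}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{lem}[thm]{Lemma}
\newcommand{\R}{{\bf R}}
\newcommand{\Z}{{\bf Z}}
\newcommand{\vol}{\operatorname{vol}}

\begin{document}

\title{Sharp Exponents for Parametric Inference}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The explanations of an observation in a graphical model are the vertices of a Newton polytope. Pachter and Sturmfels bounded their number by means of Andrews' theorem on lattice polytopes. We prove a stronger bound for polytopes whose edge directions have one bounded coordinate, and we construct observations with as many explanations as our bounds allow. This gives the exact order of growth for the homogeneous hidden Markov model, with any numbers $k,l\ge2$ of states and letters, and for the homogeneous model on binary trees. For the binary hidden Markov model of length $n$ the order is $n^{4/3}$, where the bound of Pachter and Sturmfels is $n^{10/3}$.
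\end{abstract}

\section{Explanations, Lattice Polytopes, and Growth Rates}

How many different answers can maximum a posteriori inference give for one observation, as the parameters of the model vary? Our answer rests on three principles:

\textbf{(a) The relevant dimension is the one left after fixing a few hidden nodes.}

\textbf{(b) Polytopes with integral slices have fewer vertices than their dimension suggests.}

\textbf{(c) For hidden Markov models and tree models, (a) and (b) give the true exponent.}

We work in the setting of Pachter and Sturmfels \cite{PS}. A graphical model with $E$ edges and $d$ parameters expresses the probability of an observation $\sigma$ as a polynomial $f_\sigma$, whose Newton polytope $NP(f_\sigma)$ lies in $[0,E]^d$. We call an assignment $h$ of states to the hidden nodes a \emph{coloring}. In the models studied below, $h$ contributes one monomial to $f_\sigma$, with exponent vector $x(h)$. If $w\in\R^d$ lists the negative logarithms of the parameters, then $w\cdot x(h)$ is the \emph{cost} of $h$, and inference selects a cheapest coloring. The vertices of $NP(f_\sigma)$ are the \emph{explanations} of $\sigma$. The efficiency of parametric inference rests on the estimate
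\begin{equation}\label{old}
\#\,\text{explanations of }\sigma\;=\;O\bigl(E^{d(d-1)/(d+1)}\bigr)
\end{equation}
of \cite[Theorem 7]{PS}. It raises two problems:
\begin{enumerate}
\item Find features of a model that lower the exponent in (\ref{old}).
\item Determine the true exponent for the two families to which (\ref{old}) is applied in \cite{PS}.
\end{enumerate}

The exponent in (\ref{old}) is optimal for general lattice polytopes in a cube \cite{BL}, so Problem 1 calls for additional structure. We say that a lattice polytope is \emph{$B$-layered}, for a positive integer $B$, if there is an integer linear form $z$, not constant on the polytope, such that every edge is parallel to a non-zero integer vector $e$ with $|z(e)|\le B$. Principles (a) and (b) are the two parts of the following theorem.

\begin{thm}\label{general}
Suppose that $NP(f_\sigma)\subset[0,E]^d$ is the convex hull of $\kappa$ lattice polytopes of dimension at most $D$, where $D\ge2$.
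\begin{enumerate}
\item[(i)] There are at most $C_D\,\kappa\,E^{D(D-1)/(D+1)}$ explanations of $\sigma$.
\item[(ii)] If those polytopes that have dimension $D$ are $B$-layered, then there are at most $C_{D,B}\,\kappa\,E^{(D-1)^2/D}$ explanations of $\sigma$.
\end{enumerate}
\end{thm}

Part (i) contains (\ref{old}) and is a direct consequence of Andrews' theorem. The new bound is part (ii). Its exponent is optimal for every $D\ge3$, by the case $k=2$ of the next theorem.

Principle (c) is our solution to Problem 2. The \emph{homogeneous hidden Markov model} (HMM) has $k$ hidden states, $l$ letters, one $k\times k$ transition matrix $S$ and one $k\times l$ emission matrix $T$. As in \cite{PS}, row sums are unrestricted unless we say otherwise.

\begin{thm}\label{hmm}
Fix $k,l\ge2$ and put $D=(k-1)(k+l-1)$. The largest number of explanations of an observation of length $n$ in the homogeneous HMM is
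\[
\Theta\bigl(n^{l^2/(l+1)}\bigr)\quad\text{if }k=2,
\qquad\qquad
\Theta\bigl(n^{D(D-1)/(D+1)}\bigr)\quad\text{if }k\ge3 .
\]
The lower bounds remain valid when $S$ and $T$ are required to be positive stochastic matrices.
\end{thm}

The \emph{homogeneous tree model} lives on a rooted binary tree whose leaves are observed. All nodes have $l$ states, and all edges carry the same $l\times l$ matrix.

\begin{thm}\label{tree}
Fix $l\ge2$ and put $D=l(l-1)$. In the homogeneous tree model, the largest number of explanations, over all binary trees with $n$ leaves and all observations, is $\Theta\bigl(n^{D(D-1)/(D+1)}\bigr)$.
\end{thm}

The published upper bounds include $n^{10/3}$ for the binary HMM \cite[Corollary 8]{PS}, $n^{21/4}$ for the CpG island model with $k=2$, $l=4$ \cite[Theorem 1]{PS2}, and $n^{l^2-1}$ for trees \cite[Proposition 15]{PS}. Kuo \cite{Kuo} showed that the count is bounded for Markov chains, which is the case $l=1$. Matching bounds are known in two neighboring problems. For sequence alignment with two parameters, the bound $O(n^{2/3})$ of Gusfield, Balasubramanian and Naor \cite{GBN} is attained over large alphabets \cite{FSS} and, by work of Vinzant \cite{Vin}, over the binary alphabet. For inference functions, which record the explanations of all observations at once, Elizalde and Woods \cite{EW} proved the bound $O(E^{d(d-1)})$. They attained it with a specially designed HMM that has tied parameters and forbidden transitions.

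We borrow an idea from each of these lower bounds. As in \cite{FSS,Vin}, we concatenate one block for each short lattice vector. As in \cite{EW}, two competing hidden paths realize a prescribed hyperplane in parameter space. The difficulty here is that the model is given: every transition is allowed, and all parameters must be brought into play.

The upper bounds are proved in Section 2. Section 3 develops the method for lower bounds and settles the HMM with two states. Sections 4 and 5 treat the remaining HMMs and the tree model.

\section{Slices of Newton Polytopes}

Andrews' theorem \cite{And} states that an $r$-dimensional lattice polytope of volume $V$ in $\R^r$ has at most $C_rV^{(r-1)/(r+1)}$ vertices. Any polytope projects injectively to a coordinate subspace of its own dimension. Hence a lattice polytope of dimension at most $r$ in a cube of side $E$ has $O(E^{r(r-1)/(r+1)})$ vertices. We combine this with the Brunn--Minkowski inequality, which says that $\vol^{1/r}$ is concave under Minkowski averages of convex bodies in $\R^r$. The first step, passing from a condition on edges to integrality of slices, also appears in Liu's work on Ehrhart polynomials \cite{Liu}.

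\begin{proof}[Proof of Theorem \ref{general}]
Each vertex of $NP(f_\sigma)$ is a vertex of one of the $\kappa$ polytopes. This gives (i), and it disposes of the polytopes of dimension less than $D$ in (ii).

Let $P$ be $B$-layered of dimension $D=r+1$. Choose $r$ coordinates which together with $z$ are injective on the affine hull of $P$, and multiply them by $2\cdot B!$. After shifting $z$ we have $P\subset[0,M]^r\times\R$, where $M=2\cdot B!\cdot E$ and the last coordinate $z$ ranges over an interval $[0,H]$. Let $K_t\subset\R^r$ be the slice of $P$ at height $t$. If $t$ is an integer, then a vertex of $K_t$ is either a vertex of $P$ or differs from one by an integer multiple of $e/z(e)$, where $e$ is one of the given edge vectors. By our scaling, the vertices of $K_t$ lie in $2\Z^r$.

Let $N_t$ be the number of vertices of $P$ at height $t$. For integers $2\le t\le H-2$, the average $K'_t=\frac12(K_{t-1}+K_{t+1})$ is an $r$-dimensional lattice polytope contained in $K_t$. A vertex of $P$ at height $t$ is a vertex of $K_t$ that lies outside $K'_t$. Adjoin these vertices to $K'_t$ one at a time. Each of them strictly enlarges the convex hull, so it adds at least $1/r!$ to the volume. With $\rho(t)=\vol(K_t)^{1/r}$, the Brunn--Minkowski inequality gives
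\[
N_t\;\le\;r!\,\bigl(\vol K_t-\vol K'_t\bigr)\;\le\;
r!\,rM^{r-1}\Bigl(\rho(t)-\frac{\rho(t-1)+\rho(t+1)}2\Bigr).
\]
Fix an integer $Z\ge2$, and sum over $Z\le t\le H-Z$ if this range is non-empty. The last factor telescopes to
\[
\tfrac12\bigl(\rho(Z)-\rho(Z-1)\bigr)+\tfrac12\bigl(\rho(H-Z)-\rho(H-Z+1)\bigr).
\]
This is at most $M/Z$, because $\rho$ is concave on $[0,H]$ with values in $[0,M]$. At most $2Z$ heights remain, and we apply Andrews' theorem to their slices. In total, $P$ has
\[
O\bigl(M^r/Z+ZM^{r(r-1)/(r+1)}\bigr)
\]
vertices. For $Z=2\lceil M^{r/(r+1)}\rceil$ this is $O(M^{r^2/(r+1)})$, as claimed.
\end{proof}

We now identify $D$ for our models. States and letters are numbered from $0$. A cost vector of the HMM is a pair $w=(u,v)$ with $u=-\log S$ and $v=-\log T$, taken entrywise. We call it \emph{neutral} if it has the form
\begin{equation}\label{neutral}
u_{ef}=\alpha_e+\beta_f,\qquad v_{ej}=\lambda_j-\alpha_e-\beta_e .
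\end{equation}
For a neutral vector the sum along a path telescopes, so the cost of a coloring depends only on its first and last states. The neutral vectors form a space of dimension $2k-1+l$. Its orthogonal complement $L$ has dimension $k(k+l)-(2k-1+l)=D$.

In the tree model, the neutral vectors are those of the form $u_{ef}=\alpha_e-2\alpha_f$, where $e$ is the state of the parent. Each hidden node other than the root has one parent and two children, so the cost of a coloring then depends only on the state of the root. Here the orthogonal complement $L$ has dimension $l^2-l=D$.

\begin{prop}\label{upper}
The upper bounds in Theorems \ref{hmm} and \ref{tree} hold.
\end{prop}

\begin{proof}
Fix the first and last hidden states of the HMM, or the state of the root of the tree. The convex hull $P$ of the resulting exponent vectors lies in a translate of $L$. Since $E\le2n$, Theorem \ref{general}(i) gives the bounds for trees and for $k\ge3$.

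For $k=2$ we have $D=l+1$, and it suffices to show that $P$ is $2$-layered when $\dim P=D$. Let $z$ count the transitions $0\to1$ and $1\to0$. This form is not neutral, so it is not constant on $P$. Consider an edge of $P$, a cost vector $w$ minimized exactly on that edge, and colorings $h,h'$ that give its endpoints. Split the positions where $h$ and $h'$ differ into maximal intervals $I$. Let $h^I$ agree with $h'$ on $I$ and with $h$ elsewhere. Then
\[
x(h')-x(h)=\sum_I\bigl(x(h^I)-x(h)\bigr).
\]
The summands have non-negative costs, which add up to zero. Hence every $x(h^I)$ lies on the edge, and some summand is a non-zero vector parallel to it. On $I$, the coloring $h^I$ is the complement of $h$. The number of changes of state can therefore differ only at the two ends of $I$, and $|z(x(h^I)-x(h))|\le2$.
\end{proof}

\section{Switches and Hyperplane Arrangements}

We shall build observations from blocks, each of which tests on which side of a hyperplane the cost vector lies. The following lemma counts the possible outcomes. Elizalde and Woods \cite{EW} count the regions of a similar arrangement using primitive sets of lattice vectors. We need a version that is local and allows a shifted lattice, and we obtain it by a standard transference argument from the geometry of numbers.

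\begin{lem}\label{regions}
Let $r\ge2$, $\xi\in\R^r$ and $c\in\R$. Let $Y\subset\R^r\setminus\{0\}$ be bounded and open, and let $a^*\ne0$ satisfy $y\cdot a^*=c$ for some $y\in Y$. Put $s=r-1$ if $c=0$, and $s=r$ otherwise. Then, as $R\to\infty$, any fixed neighborhood $U$ of $a^*$ meets $\Omega(R^{rs})$ regions of the arrangement of hyperplanes
\[
\{a\in\R^r: y\cdot a=cR\},\qquad y\in(\xi+\Z^r)\cap RY .
\]
\end{lem}

\begin{proof}
Choose linearly independent $b_1,\dots,b_s\in Y$ with $b_i\cdot a^*=c$, and let $V$ be their span. Choose $\varepsilon>0$ such that $Y$ contains the ball of radius $3\varepsilon$ around each $b_i$, and $\max_i|b_i\cdot\Delta|\ge4\varepsilon|\Delta|$ for all $\Delta\in V$. Shrink $U$ to a ball on which one coordinate, say $a_r$, is bounded away from zero, and such that for each $a\in U$ there are vectors $b_i(a)$ within $\varepsilon$ of $b_i$ with $b_i(a)\cdot a=c$.

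We claim that there is a constant $C$ such that, for each $\rho\ge1$, at least half of $U$ in measure consists of \emph{good} points $a$. This means that for every $p\in\R^r$ there is $y\in\xi+\Z^r$ with
\begin{equation}\label{approx}
|y-p|\le C\rho\qquad\text{and}\qquad|(y-p)\cdot a|\le C\rho^{1-r}.
\end{equation}
Consider the lattice of vectors $(m_1/\rho,\dots,m_{r-1}/\rho,\ \rho^{r-1}m\cdot a)$ with $m\in\Z^r$. Its determinant is $|a_r|$. A non-zero vector of length less than $\lambda$ in it requires $0<|m|=O(\lambda\rho)$ and $|m\cdot a|<\lambda\rho^{1-r}$. For given $m$, the second condition holds on a subset of $U$ of measure $O(\lambda\rho^{1-r}/|m|)$. The sum of these measures over $m$ is $O(\lambda^r)$. So, for a small fixed $\lambda$, the lattice has no such vector for at least half of the points $a$. By Minkowski's second theorem \cite{Cas}, the product of the successive minima is at most a constant times the determinant. For these $a$, all successive minima are therefore bounded, and so is the covering radius. Since $a_r$ is bounded away from zero, this gives (\ref{approx}).

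Take $\rho=\varepsilon R/C$, and let $a$ be a good point on none of the hyperplanes. Apply (\ref{approx}) to $p=Rb_i(a)\pm2C\rho^{1-r}a/|a|^2$. For large $R$ we get vectors $y_i^\pm\in(\xi+\Z^r)\cap RY$ with
\[
|y_i^\pm-Rb_i|<3\varepsilon R,\qquad 0<\pm(y_i^\pm\cdot a-cR)\le3C\rho^{1-r}.
\]
Suppose that $\Delta\in V$ and that $a+\Delta$ lies in the same region as $a$. Then $y_i^+\cdot\Delta>-3C\rho^{1-r}$ and $y_i^-\cdot\Delta<3C\rho^{1-r}$. Hence $R|b_i\cdot\Delta|\le3C\rho^{1-r}+3\varepsilon R|\Delta|$ for all $i$, which implies $|\Delta|=O(R^{-r})$. By Fubini's theorem, the good points off the hyperplanes have $s$-dimensional measure $\Omega(1)$ in some translate of $V$. Each region covers only $O(R^{-rs})$ of this measure.
\end{proof}

The next definitions apply to both models. A \emph{piece} has a directed path $h_0\to\dots\to h_N$ of hidden nodes, called its \emph{spine}. Each of $h_1,\dots,h_N$ carries an observed letter in the HMM, and a subtree with observed leaves in the tree model. Thus a piece of an HMM is simply a word. We concatenate pieces by identifying the last spine node of one with the first spine node of the next. Exponent vectors and costs add under concatenation. The \emph{ends} of a coloring are its states at $h_0$ and $h_N$.

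A piece $G$ is a \emph{guard} for $w$ if it has two properties. It has a unique cheapest coloring, which is $0$ along the spine. Moreover, every coloring that is cheapest for its ends takes the value $0$ somewhere on the spine. Guards are a simple variant of the barriers of Lember and Koloydenko \cite{LK}.

\begin{lem}\label{guard}
Let $G$ be a guard, and let the piece $W$ have a unique cheapest coloring $\hat h$, with both ends $0$. In any observation that contains $GWG$, every cheapest coloring agrees with $\hat h$ on $W$. In the HMM, this remains true if arbitrary costs are added for the first and last hidden states.
\end{lem}

\begin{proof}
The piece $GWG$ has a unique cheapest coloring $g$, and $g$ extends $\hat h$. A cheapest coloring $h$ of the whole observation agrees with $g$ at a spine node in each guard. The portions of $g$ and $h$ between these two nodes can be exchanged. Hence they have the same cost, and they coincide by the uniqueness of $g$.
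\end{proof}

Cost vectors that lead to different $\hat h$ in Lemma \ref{guard} have no cheapest coloring in common. They therefore select different explanations. Our first application is the model with two states.

\begin{prop}\label{two}
The lower bound in Theorem \ref{hmm} holds for $k=2$.
\end{prop}

\begin{proof}
Put $u_{00}=u_{11}=0$, $u_{01}=u_{10}=cR/2$ and $v_{0j}=0$ for all $j$, where the constant $c>0$ is chosen below. Call $v_{1j}$ the \emph{weight} of the letter $j$, and let the vector of weights vary near $(1,-3,\dots,-3)$. For each integer vector $y\in(R,2R)^l$ form the word
\[
W_y=(101)^{y_0}\,1^{y_1}\cdots(l-1)^{y_{l-1}} .
\]
Its total weight is $-y\cdot a$, where $a_0=-v_{10}-2v_{11}$ and $a_j=-v_{1j}$ for $j\ge1$. The vector $a$ ranges over a neighborhood of $a^*=(5,3,\dots,3)$. All non-empty prefixes and suffixes of $W_y$ have negative weight, and every interval in $W_y$ has weight at most $v_{10}$.

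Choose $M=O(R)$ with $(M-1)v_{10}>cR$ throughout the neighborhood. Then $G=0^M$ is a guard. Let $W$ be the concatenation of all the words $W_y$, with a copy of $G$ between neighbors and at both ends. Its length is $O(R^{l+1})$.

A cheapest coloring of $W$ is $0$ on each copy of $G$. Indeed, recoloring the $M$ positions of a copy with $0$ lowers the emission cost unless they are $0$ already. It adds changes of state only if they were all $1$, in which case it adds at most $cR$ and saves $Mv_{10}$. Now suppose that the state $1$ occurs in $W_y$. Filling a gap between two runs of $1$'s saves at least $cR-v_{10}>0$, and extending a single run to all of $W_y$ lowers the cost as well. So $W_y$ is colored either with $0$ throughout, at cost $0$, or with $1$ throughout, at cost $cR-y\cdot a$.

Thus, off the hyperplanes $y\cdot a=cR$, the cheapest coloring of $W$ is unique and determines the region of $a$. Take $Y=(1,2)^l$ and $c=\frac32\sum_ja^*_j$. By Lemma \ref{regions} there are $\Omega(R^{l^2})$ regions. We choose $R$ of order $n^{1/(l+1)}$, pad $GWG$ to an observation of length $n$, and apply Lemma \ref{guard}.
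\end{proof}

In this proof a change of state costs as much as a whole block. To reach the larger exponent of Theorem \ref{general}(i), we keep all costs near one fixed vector, and we arrange that two long colorings stay close in cost along the way.

A \emph{link} is a piece with two distinguished colorings $P$ and $Q$, called its \emph{lanes}. It leads from the pair of states $(P_0,Q_0)$ to the pair $(P_N,Q_N)$, and its \emph{vector} is $\delta=x(P)-x(Q)$. It has \emph{margin} $\gamma$ at $w$ if every other coloring either has the same ends as one of the lanes and costs more than that lane, or exceeds the costs of both lanes by more than $\gamma$. An \emph{opening link} leads from $(0,0)$ to $(1,0)$, and a \emph{closing link} leads from $(1,0)$ to $(0,0)$. A \emph{loop} is a concatenation of links with matching lanes that leads from $(1,0)$ to $(1,0)$, such that the two lanes differ at every junction. Its vector is the sum of the vectors of its links.

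\begin{prop}\label{criterion}
Suppose that for a cost vector $w^*$ we have a guard, an opening link, a closing link, and loops with vectors $\delta_1,\dots,\delta_t$. Suppose that all the links have margin $\gamma$, and let $\delta_0$ be the sum of the vectors of the opening and closing links. Assume that
\begin{enumerate}
\item[(i)] $\delta_1,\dots,\delta_t$ span a space $L$ of dimension $D\ge2$ that contains $\delta_0$;
\item[(ii)] both signs occur among $w^*\cdot\delta_1,\dots,w^*\cdot\delta_t$;
\item[(iii)] the sum of $|w^*\cdot\delta|$ over all the links, counted with multiplicity, is less than $\gamma/8$.
\end{enumerate}
Then for all large $n$ some observation of size $n$ has $\Omega(n^{D(D-1)/(D+1)})$ explanations.
\end{prop}

\begin{proof}
The guard, the margins and (iii) persist for all $w$ in a neighborhood of $w^*$. For $m\in\Z_{>0}^t$ we define the \emph{switch} $W_m$ as follows. Give the $i$th of $m_j$ copies of the $j$th loop the time stamp $i/m_j$. List all copies in the order of their time stamps, and place them between the opening and the closing link. The costs of the two lanes of $W_m$ differ by
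\[
\Delta_m=w\cdot\Bigl(\delta_0+\sum_jm_j\delta_j\Bigr).
\]
Consider an initial sequence of links that stops at time $\theta\in[0,1]$. It contains between $\theta m_j-1$ and $\theta m_j$ complete copies of the $j$th loop, and at most one incomplete loop. By (iii), the sum of $w\cdot\delta$ over this sequence is within $\gamma/4$ of $\theta\Delta_m$. Taking differences, we see that \emph{on any run of consecutive links, the lane that is dearer on the whole of $W_m$ undercuts the other lane by at most $\gamma/2$.}

Let $W$ be a concatenation of switches with all $\Delta_m\ne0$, and let $\hat h$ follow the cheaper lane in each switch. We claim that $\hat h$ is the unique cheapest coloring of $W$. Let $h$ be any cheapest coloring. On each link, either $h$ follows a lane, or it costs more than $\hat h$ by more than $\gamma$. Call the link \emph{bad} in the second case. Consider the maximal runs of links, within one switch, on which $h$ follows the dearer lane. A run that fills its switch costs more than $\hat h$. Any other run stops at a junction where the lanes differ, so it is adjacent to a bad link. Such a run saves at most $\gamma/2$, and each bad link is adjacent to at most two runs. Hence there are no bad links and no runs, which proves the claim.

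Let $\Lambda\subset L$ be the lattice generated by $\delta_1,\dots,\delta_t$. By (i) and (ii), the interior of their cone in $L$ contains a non-zero vector orthogonal to $w^*$. Let $Y$ be a small ball around it in $L$. Every point of $Y$ is a combination of $\delta_1,\dots,\delta_t$ with coefficients in a fixed compact subset of $(0,\infty)$. For large $R$, each $y\in(\delta_0+\Lambda)\cap RY$ can then be written as $\delta_0+\sum m_j\delta_j$ with integers $0<m_j=O(R)$. To see this, round the real coefficients of $y$. The error in $y-\delta_0$ is a bounded element of $\Lambda$, and so it is a bounded integer combination of the $\delta_j$.

Let $W$ consist of one switch for each such $y$. It has $O(R^{D+1})$ links, and its cheapest coloring records the signs of all the numbers $w\cdot y$. We identify $\Lambda$ with $\Z^D$ and apply Lemma \ref{regions}, with $c=0$, to the restriction of $w$ to $L$. This gives $\Omega(R^{D(D-1)})$ sign patterns. Finally, we take $R$ of order $n^{1/(D+1)}$, pad $GWG$ to size $n$, and apply Lemma \ref{guard}. In the tree model, padding means giving the first spine node a leaf and the last spine node a subtree of suitable size.
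\end{proof}

\section{Hidden Markov Models with Three or More States}

We verify the hypotheses of Proposition \ref{criterion} for $k\ge3$ and $l\ge2$. Let $\pi$ be the permutation that fixes the state $0$ and acts on the others as the cycle $(1\,2\,\cdots\,k-1)$. For a large integer $J$, define $w^*$ by
\[
u^*_{ef}=\begin{cases}0&\text{if }f=\pi e,\\ J&\text{otherwise,}\end{cases}
\qquad v^*_{e0}=e,\qquad v^*_{e1}=-e,\qquad v^*_{ej}=0\quad(j\ge2).
\]
\emph{Track} $e$ is the coloring $h_i=\pi^ie$. Every coloring follows tracks, and it pays $J$ for each \emph{jump} from one track to another. In this section, $O(1)$ denotes a quantity bounded independently of $J$. Because the tracks rotate through the states, two letters suffice to charge them any way we like.

\begin{lem}\label{filler}
There are positive integers $J_0,C_0$, depending only on $k$, with the following property. For every positive multiple $J$ of $J_0$ and every $p\in\{0,\frac12,1,2,3\}^k$ there is a word $F(p)$, of length divisible by $k-1$, such that on any interval making up a fraction $\theta$ of $F(p)$, the cost of track $e$ is within $C_0$ of $\theta J(p_e-p_0)$.
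\end{lem}

\begin{proof}
Up to the order of its rows, the matrix $(\pi^ie)_{1\le i,e\le k-1}$ is the circulant with entries $1,\dots,k-1$. It is invertible, since $\sum_{j=1}^{k-1}j\zeta^j$ is positive for $\zeta=1$ and equals $(k-1)\zeta/(\zeta-1)$ for every other $(k-1)$st root of unity $\zeta$. Hence, for a suitable $J_0$, there are even integers $c_i$ with $J_0(p_e-p_0)=\sum_{i=1}^{k-1}c_i\,\pi^ie$ for all $e$. Choose an even $M>\max|c_i|$. Take a word of length $M(k-1)$ that has $(M+c_i)/2$ letters $0$ and $(M-c_i)/2$ letters $1$ in the positions congruent to $i$ modulo $k-1$. On this word, track $e$ costs $J_0(p_e-p_0)$. Repeat it $J/J_0$ times.
\end{proof}

For large $J$, the word $F(0,3,\dots,3)$ is a guard. Indeed, track $0$ costs $0$ and every other coloring costs at least $J-O(1)$. A coloring that avoids the state $0$ costs at least $3J-O(1)$, while any two ends can be joined through track $0$ at cost at most $2J+O(1)$.

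We next build a link in which one lane jumps from track $a$ to a track $c\ne a$, while the other lane stays on track $b$. Define $p,q\in\R^k$ by $p_a=q_c=0$,
\[
(p_b,q_b)=\begin{cases}(0,1)&\text{if }b=a,\\ (1,0)&\text{if }b=c,\\ (\frac12,\frac12)&\text{otherwise,}\end{cases}
\]
and by setting all other entries equal to $2$. Fix a multiple $K$ of $k-1$ with $K>2C_0+k$. Let $X$ be a word of length $2K$ in which each of the first $K$ letters is cheaper on track $a$ than on track $c$, and each of the last $K$ letters is cheaper on track $c$ than on track $a$. At every position one of the letters $0,1$ does this, with a difference of at least $1$. Our piece is the word
\begin{equation}\label{link}
F(p)\,X\,F(q)\,\tau,
\end{equation}
where $\tau$ is either empty or a single letter. The lane $P$ jumps from track $a$ to track $c$ in the middle of $X$. The lane $Q$ is track $b$.

\begin{lem}\label{margin}
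For large $J$, the link (\ref{link}) has margin $J/3$ at $w^*$, and $w^*\cdot\delta=O(1)$.
\end{lem}

\begin{proof}
Add the constant $J(p_0+q_0)$ to all costs. Then track $e$ is charged at the rate $Jp_e$ in $F(p)$ and at the rate $Jq_e$ in $F(q)$. For a coloring with $j$ jumps, the errors and the contributions of $X$ and $\tau$ total $O(j+1)$. Both lanes cost $J+O(1)$.

A coloring with two or more jumps costs at least $2J-O(1)$. So does any track $e\ne b$, because $p_e+q_e\ge2$. Consider a coloring with one jump which does not go from $a$ to $c$. It avoids track $a$ throughout $F(p)$, or it avoids track $c$ throughout $F(q)$. Since $p_e\ge\frac12$ for $e\ne a$ and $q_e\ge\frac12$ for $e\ne c$, it costs at least $\frac32J-O(1)$.

The remaining colorings arise from $P$ by moving its jump, and they have the same ends as $P$. Moving the jump within $X$ raises the cost by at least $1$ per step. Moving it beyond $X$ raises the cost by at least $K-2C_0-k>0$, because $p_a\le p_c$ and $q_c\le q_a$.
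\end{proof}

With $\tau$ empty, the choices $(a,b,c)=(0,0,1)$ and $(1,0,0)$ give an opening and a closing link. To obtain loops, we form a directed graph $\Gamma$ on the ordered pairs of distinct states. Its edges are the links (\ref{link}) with $a,b,c$ distinct, together with their \emph{mirror images}, in which the lanes are exchanged. The link (\ref{link}) leads from $(a,b)$ to $(c,b)$ if $\tau$ is empty, and to $(\pi c,\pi b)$ otherwise. Either entry of a pair can thus be changed to any unused state. Since $k\ge3$, the graph $\Gamma$ is strongly connected. As our loops we take all closed walks from $(1,0)$ that visit $(0,1)$ and have at most $4k^2$ edges.

For the neutral vector (\ref{neutral}), the cost of a coloring of a piece is $\alpha_{h_0}-\alpha_{h_N}$ plus a constant. Hence $\delta_0$ and the vectors of the loops lie in the space $L$ of Section 2.

\begin{lem}\label{span}
The vectors of the loops span $L$.
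\end{lem}

\begin{proof}
Let $\varphi=(u,v)$ be orthogonal to the vectors of all loops. We must show that $\varphi$ is neutral, and we are free to subtract neutral vectors from it.

There is a loop with at most $2k^2$ edges, and appending it to a closed walk from $(1,0)$ with at most $2k^2$ edges gives another loop. So $\varphi$ vanishes on all such walks. Let $\psi(a,b)$ be the value of $\varphi$ on a shortest walk from $(1,0)$ to $(a,b)$. Closing up with shortest walks back to $(1,0)$, we find that
\[
\varphi\cdot\delta=\psi(\text{head})-\psi(\text{tail})\qquad\text{for every edge of }\Gamma .
\]
Mirror images have opposite vectors, so this identity survives if we replace $\psi(a,b)$ by $\frac12(\psi(a,b)-\psi(b,a))$. We may thus take $\psi$ antisymmetric. Whenever we modify $\varphi$, we choose $\psi$ anew.

Comparing the link with $\tau=j$ to the link with $\tau$ empty gives, for all $b\ne c$ and all letters $j$,
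\begin{equation}\label{step}
u_{c,\pi c}+v_{\pi c,j}-u_{b,\pi b}-v_{\pi b,j}=\psi(\pi c,\pi b)-\psi(c,b).
\end{equation}
The right side does not depend on $j$. Hence $v_{ej}=\lambda_j-\beta_e$ for some $\lambda$ and $\beta$, and after subtracting a neutral vector we have $v=0$. Now put $b=0$ in (\ref{step}) and sum over $c\ne0$. This gives $\sum_{c\ne0}(u_{c,\pi c}-u_{00})=0$, so $u_{e,\pi e}=u_{00}+g_{\pi e}-g_e$ for some $g\in\R^k$. The vector with transition costs $u_{00}+g_f-g_e$ and zero emission costs is neutral. After subtracting it we have $u_{e,\pi e}=0$ for all $e$, and (\ref{step}) says that $\psi$ is $\pi$-invariant.

Only jumps now contribute to $\varphi$, so the links with $\tau$ empty give
\begin{equation}\label{jump}
u_{a,\pi c}=\psi(c,b)-\psi(a,b)\qquad\text{for distinct }a,b,c .
\end{equation}
The function $\omega(a,c,b)=\psi(a,c)+\psi(c,b)+\psi(b,a)$ on triples of distinct states is alternating and $\pi$-invariant. If $k=3$, then $\pi$ is a transposition, and this forces $\omega=0$. If $k\ge4$, we use (\ref{jump}), which shows that $\omega$ does not change when its last argument is replaced by an unused state. The same then holds for each argument. Any two triples are connected by such replacements, so $\omega$ is constant, and again $\omega=0$.

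It follows that $\psi(c,a)=g'_c-g'_a$, where $g'_0=0$ and $g'_e=\psi(e,0)$ for $e\ne0$. The vector $g'$ is $\pi$-invariant. By (\ref{jump}) and $u_{e,\pi e}=0$, we have $u_{ef}=g'_f-g'_e$ for all $e,f$. Hence $\varphi$ is neutral.
\end{proof}

\begin{proof}[Proof of Theorem \ref{hmm}]
Propositions \ref{upper} and \ref{two} give the upper bounds and the case $k=2$. For $k\ge3$ we apply Proposition \ref{criterion} with $\gamma=J/3$. Hypothesis (i) is Lemma \ref{span}. The vector $w^*$ is not neutral, because $u^*_{00}+u^*_{12}\ne u^*_{02}+u^*_{10}$. So some loop has $w^*\cdot\delta\ne0$. Its mirror image, started at $(1,0)$, is a loop with vector $-\delta$, and this gives (ii). The number of loops and their numbers of links depend only on $k$ and $l$. By Lemma \ref{margin}, the sum in (iii) is $O(1)$, so (iii) holds once $J$ is fixed large enough.

It remains to pass to stochastic matrices, for any $k\ge2$. Given $(u,v)$, choose $\nu_e$ such that $T_{ej}=\exp(-v_{ej}-\nu_e)$ has row sums $1$. The positive matrix $A_{ef}=\exp(-u_{ef}+\nu_f)$ has a positive right eigenvector $y$ with eigenvalue $\mu>0$, and $S_{ef}=A_{ef}y_f/(\mu y_e)$ has row sums $1$. The cost vector of $(S,T)$ exceeds $(u,v)$ by the neutral vector with $\alpha_e=\log(\mu y_e)$, $\beta_f=-\nu_f-\log y_f$ and $\lambda_j=\log\mu$. Up to a constant, this only adds costs for the first and last hidden states, as does any positive initial distribution. By Lemma \ref{guard}, the colorings of $W$ that we counted are unchanged.
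\end{proof}

\section{The Homogeneous Model on a Binary Tree}

The tree model has no separate emission parameters. We let subtrees play the part of letters, and we perturb the parsimony costs slightly. For a small $\eta>0$, let $w^*$ charge $1$ for each edge whose endpoints have different states, and an additional $\eta$ for each edge that enters a node in state $0$. The charges $\eta$ at the leaves do not depend on the coloring, and we ignore them.

For a subtree $T$ with hidden root, let $m_T(e)$ be the least cost of a coloring with root state $e$, including the charge $\eta$ if $e=0$. Below a parent in state $e$, the subtree contributes
\begin{equation}\label{message}
\min\bigl(m_T(e),\ 1+\min m_T\bigr).
\end{equation}
Let $c\ne0$. We say that $T$ is \emph{$c$-balanced} if its \emph{bias} $m_T(0)-m_T(c)$ lies in $(-1,1)$, the minimum of $m_T$ is attained at $0$ or $c$, and the cheapest colorings with root state $0$ and with root state $c$ are unique. Its \emph{gap} is the least value of $m_T(e)-\min m_T$ for $e\notin\{0,c\}$, and is infinite if $l=2$.

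We write $(T,T')$ for the tree whose root has the subtrees $T$ and $T'$, and we denote a leaf by its observed state. The cherry $V_c=(0,c)$ is $c$-balanced with bias $\eta$. By (\ref{message}), the tree $(j,V_c)$ is $c$-balanced with bias $2\eta$ for $j\notin\{0,c\}$, and with bias $2\eta-1$ for $j=0$.

To \emph{extend} a $c$-balanced tree $T$ is to replace it by $(T,V_c)$. This adds $1$ to $m_T(c)$ and $1+2\eta$ to $m_T(0)$, and it turns a gap $g$ into a gap of at least $1-2\eta+\min(g,1)$. The new tree is $c$-balanced as long as its bias stays below $1$. Its two distinguished colorings continue those of $T$, with the root state on both new hidden nodes. After two or more extensions the gap is at least $2-4\eta>1$.

\begin{proof}[Proof of Theorem \ref{tree}]
By Proposition \ref{upper}, it suffices to verify the hypotheses of Proposition \ref{criterion}. For each $c\ne0$ we take the following trees:
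\begin{enumerate}
\item $V_c$ extended twice, and $V_c$ extended three times;
\item $(j,V_c)$ extended twice, for each $j\notin\{0,c\}$;
\item $(0,V_c)$ extended until its bias lies in $(0,2\eta]$.
\end{enumerate}
Their biases lie in $(0,7\eta]$. For $c=1$ we also take $(0,V_1)$ extended until its bias lies in $[-4\eta,-2\eta)$. For small $\eta$, all these trees have gap greater than $1$, and their distinguished colorings are constant on the hidden nodes.

We convert each such tree $T$ into a $1$-balanced tree $\widehat T$. If $c=1$, we put $\widehat T=T$. If $c\ge2$, let $t>0$ be the bias of $T$. By (\ref{message}), the function $m_{(1,T)}-m_T(c)$ equals $1$ at the states $1$ and $c$, equals $1+t+\eta$ at $0$, and equals $2$ elsewhere. With root state $1$, the unique cheapest coloring gives the hidden nodes of $T$ the state $c$. With root state $0$, it gives them the state $0$. Thus $(1,T)$ is $1$-balanced, and we extend it twice by $V_1$ to get $\widehat T$. In every case $\widehat T$ has bias $O(\eta)$ and gap greater than $1$.

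Each $\widehat T$ defines a loop with a single link. Its spine is $h_0\to h_1$, and $h_1$ carries $\widehat T$. Its lanes are the unique cheapest colorings with $h_0=h_1=1$ and with $h_0=h_1=0$. They cost $\min m_{\widehat T}+O(\eta)$, and any coloring with other ends costs at least $\min m_{\widehat T}+1$. So the link has margin $\frac12$. If $\widehat T$ has bias $\hat t$, then $w^*\cdot\delta=-(\hat t+\eta)$. Both signs occur, which is hypothesis (ii).

In the opening link, the nodes $h_1,h_2,h_3$ carry the leaves $0,0,1$, and the lanes are $0001$ and $0000$. In the closing link they carry the leaves $1,0,0$, and the lanes are $1100$ and $0000$. At $\eta=0$ these lanes cost $1$ and all other colorings cost at least $2$, so both links have margin $\frac12$ for small $\eta$. A spine carrying four leaves $0$ is a guard. Indeed, at $\eta=0$ only the zero coloring has cost $0$, a coloring that avoids $0$ costs at least $4$, and any two ends can be joined at cost at most $3$. The number of links depends only on $l$, and each has $w^*\cdot\delta=O(\eta)$. This gives (iii) for a small fixed $\eta$.

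It remains to check (i). For a neutral vector, the cost of a coloring of a piece is again $\alpha_{h_0}-\alpha_{h_N}$ plus a constant. So $\delta_0$ and the vectors of the loops lie in $L$. Let $\epsilon_{ef}$ denote the unit vectors of $\R^{l\times l}$, and put
\[
b_{cj}=\epsilon_{cj}-\epsilon_{0j}+\epsilon_{cc}-\epsilon_{00}\qquad(c\ne0,\ 0\le j<l).
\]
These $l(l-1)$ vectors are linearly independent, as one sees from the rows $c\ne0$. In the loop made from $T$, the two lanes color the hidden nodes of $T$ with $c$ and with $0$, and the rest of the link depends only on $c$. A binary tree with $\nu$ leaves has $\nu-2$ edges between hidden nodes. Hence the vector of the loop is the sum of $b_{cj}$ over the leaves $j$ of $T$, plus a vector that depends only on $c$. Taking differences for fixed $c$, the trees in item 1 yield $b_{c0}+b_{cc}$, those in item 2 yield $b_{cj}$ for $j\notin\{0,c\}$, and the tree in item 3 then yields $b_{c0}$. So the vectors of the loops span a space of dimension at least $l(l-1)$, which must be $L$.
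\end{proof}

\section{Summary: A Table of Exponents}

The table compares the true exponents with those given by Andrews' theorem in the dimension allowed by the degree constraints on $f_\sigma$. That dimension is $k(k+l)-l-1$ for the HMM and $l^2-1$ for trees. The first two entries in the middle column are the bounds stated in \cite{PS} and \cite{PS2}.

\begin{center}
\begin{tabular}{lcc}
Model & Method of \cite{PS} & True exponent\\ \hline
Binary HMM ($k=l=2$) & $10/3$ & $4/3$\\
CpG island HMM ($k=2$, $l=4$) & $21/4$ & $16/5$\\
HMM with $k=3$, $l=2$ & $132/13$ & $56/9$\\
Trees with two states & $3/2$ & $2/3$\\
Trees with four states & $105/8$ & $132/13$
\end{tabular}
\end{center}

Neutral parameters affect the cost only through the ends of a chain or the root of a tree, and they contribute nothing to the exponent. With two hidden states, competing paths must change state together. This makes the Newton polytope layered once the ends are fixed, and it lowers the exponent a second time. With a third state, one path can move while the other waits, and Andrews' exponent is attained in the remaining dimension.

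These are worst-case results. They leave open the leading constants, the growth for a prescribed family of trees, and the number of explanations of a random observation.

\end{document}
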